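# Social Welfare Equilibria in Kidney Exchange with Many Players: Exact on Bipartite Graphs, Approximate in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

No kidney exchange mechanism that always returns a maximum matching can make hospitals reveal all their patient-donor pairs. We ask whether a maximum matching can still arise in Nash equilibrium. We consider pairwise exchanges and complete information, in the standard model where a hospital may hide pairs and afterwards match its leftover pairs internally. The mechanism is the priority mechanism, with the hospitals served in a fixed order and each one ranking its own pairs.

For any number of hospitals and any graph, we construct a pure profile that yields a maximum matching and in which the hospitals' gains from deviating sum to at most $\kappa$ transplants. Here $\kappa$ is at most the number of nontrivial odd components of the Gallai–Edmonds decomposition. On bipartite graphs the profile is an exact equilibrium, for arbitrary monotone utilities. On $n$-node random graphs with a fixed number of types, $\kappa=o(n)$ with high probability, for all edge densities and all assignments of pairs to hospitals.

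With four or more hospitals, the bound $\kappa$ is optimal for this mechanism up to a factor of two. With three, finding a socially optimal equilibrium is NP-hard.

## 1 Introduction

A patient who needs a kidney often has a willing but incompatible donor. Two such patient-donor pairs can swap donors when each donor suits the other patient. A pool of pairs is therefore a graph whose edges are the possible swaps, and a maximum matching gives the largest number of transplants. The *priority mechanism* of Roth, Sönmez and Ünver [9] selects a maximum matching according to an ordering of the pairs.

**Multi-Agent Kidney Exchange.** Pairs enter a pool through hospitals, regions or countries, and each of these cares mainly about its own patients. In the standard model [1, 10], a hospital submits some of its pairs and a mechanism matches the submitted graph. The hospital then matches internally those of its pairs that were hidden or left out.

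Roth, Sönmez and Ünver [10] observed that no maximum matching mechanism is strategyproof, already on a path with seven nodes. One response is to give up transplants: Ashlagi et al. [1] obtain half of the optimum with a randomized strategyproof mechanism. Another is to assume randomness. Ashlagi and Roth [2] and Toulis and Parkes [12] analyze dense random pools, and Blum et al. [4] study individual rationality when pairs are assigned to hospitals at random. Blom et al. [3] consider a different requirement, that no hospital wants to reject a proposed solution.

Carvalho, Lodi, Pedroso and Viana [6] asked instead whether hospitals that do withhold pairs can reach a maximum matching in equilibrium. In their game, $N$-KEG, the players first fix internal matchings, and an independent agent (IA) then maximizes the number of external exchanges. For two players they proved that there is always a *social welfare equilibrium*, that is, a pure Nash equilibrium whose outcome is a maximum matching. They left open the case of more players. Carvalho and Lodi [5, Theorem 1.2] state the same result for every $N$, but Section 5 gives a bipartite counterexample with three players.

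**Our Contributions.** We answer the question of [6] for any number of players on bipartite graphs, and approximately on all graphs. We do so in the standard model, where the IA may use internal edges and leftovers are matched after it has run. The IA applies the priority mechanism, with the players in a fixed order and each player ranking her own nodes. It sees only what is submitted, and it always returns a maximum matching of the submitted graph. As in [6], exchanges are pairwise, moves are simultaneous and the players have complete information.

Our main result, Theorem 3.1, gives a pure profile whose outcome is a maximum matching and whose total regret is at most $\kappa$ transplants. The parameter $\kappa$ counts certain nontrivial odd components of the Gallai–Edmonds decomposition. Two consequences follow.

- If $\kappa=0$, and in particular on every bipartite graph, there is a social welfare equilibrium. This holds for all monotone utilities, so patients may carry weights. One round of best responses reaches the equilibrium from full participation.
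- In random pools with a fixed number of types, dense or sparse, the total regret is $o(n)$ with high probability. The pairs may be assigned to the players adversarially after the graph is drawn.

The main idea is to hide only one end of each exchange that a player wants to keep. She hides the easy-to-match node, and submits its intended partner at the bottom of her ranking. The IA leaves the partner out, and she performs the exchange afterwards. While in the pool, the partner competes for any node freed by a deviating player of lower priority. The withholding therefore creates no new opportunity for those players, and we can treat the players one at a time.

For this mechanism the result cannot be made exact on all graphs: with four players, total regret $\kappa/2$ can be unavoidable. Also, in contrast with [6], finding a social welfare equilibrium is NP-hard with three players.

**Organization of the Paper.** Section 2 defines the game and recalls the matching theory that we need. Section 3 proves the main theorem and its consequences. Section 4 establishes its limits. Section 5 returns to $N$-KEG, and Section 6 concludes.

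## 2 Definitions and preliminaries

An instance is a graph $G=(V,E)$ with a partition $V=V^1\cup\dots\cup V^N$ among the players. An edge is *internal* to player $i$ if both its ends lie in $V^i$, and *external* if its ends have different owners. A matching *misses* the nodes that it does not cover.

If $Y\subseteq V^i$ is the set of her covered nodes, player $i$ has utility $u^i(Y)$, where $u^i$ is nondecreasing under inclusion. Let $\Delta^i$ be the largest increase of $u^i$ caused by adding one node. By *cardinality utilities* we mean $u^i(Y)=|Y|$.

Given a graph with a strict order on its nodes, a *priority matching* is a matching whose set of covered nodes is lexicographically best. It covers the first node if possible, subject to that the second, and so on.

The *priority game* has three stages.

1. Simultaneously, each player $i$ submits a set $S^i\subseteq V^i$ and a ranking of $S^i$. Her other nodes are *hidden*.
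2. The IA orders $S=\bigcup_i S^i$ by listing $S^1$ first, then $S^2$, and so on, each in its submitted ranking. It executes a priority matching $P$ of $G[S]$.
3. Each player $i$ executes a utility-maximizing matching of the subgraph induced by the nodes of $V^i$ that $P$ does not cover.

The set covered by $P$ is unique, so the utilities are well defined. By Property 2.1(i) below, we may and do assume that each third-stage matching is a maximum matching of its subgraph.

The *outcome* is the union of all executed matchings. The *regret* of a player in a profile is the most that she can gain by changing her strategy alone. A *social welfare equilibrium* (SWE) is a pure profile with zero regret for every player whose outcome is a maximum matching of $G$.

The node sets covered by maximum matchings are the bases of a matroid [7], and a priority matching covers the greedy basis [9]. This gives the following standard facts.

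**Property 2.1** *Let $H$ be a graph with ordered nodes.*

*(i) The nodes covered by any matching are all covered by some maximum matching.*

*(ii) A priority matching covers as many nodes of each initial segment of the order as any matching does.*

*(iii) A matching $P$ is a priority matching if and only if it is maximum and no $P$-alternating path of even length leads from a missed node to a lower-ranked node.*

For (iii), recall that a basis is greedy exactly when no single exchange improves it. Single exchanges correspond to even alternating paths that start at a missed node.

We also use the elementary parity bound.

**Property 2.2** *If $H-T$ has $q$ odd components, then every matching of $H$ misses at least $q-|T|$ nodes. If some matching misses exactly $q-|T|$ nodes, then it is maximum, and every maximum matching matches the nodes of $T$ into distinct odd components of $H-T$.*

Let $D$ be the set of nodes missed by some maximum matching of $G$. Let $A$ be the set of neighbors of $D$ outside $D$, called the *overdemanded* nodes. Let $C=V\setminus(D\cup A)$, and let $\mathcal K$ be the set of connected components of $G[D]$.

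**Theorem 2.3 (Gallai–Edmonds, see [8])** *For every $K\in\mathcal K$ and $v\in K$, the graph $K-v$ has a perfect matching. The graph $G[C]$ has a perfect matching. Every maximum matching of $G$ matches $A$ into distinct members of $\mathcal K$ and misses exactly $|\mathcal K|-|A|$ nodes.*

Let $B$ be the bipartite graph on $A\cup\mathcal K$ that has a *link* $aK$ whenever $a$ has a neighbor in $K$. A matching of $B$ can be *lifted* to $G$ as follows. Replace each link by any corresponding edge, choose any node to be missed in each unmatched component, and match the remaining nodes of each component inside it.

The *level* of $K\in\mathcal K$ is the largest $i$ such that $K$ meets $V^i$. A component of level $i$ is *exceptional* if it contains an edge internal to player $i$. Let $\kappa^i$ be the number of exceptional components of level $i$, and let $\kappa=\sum_i\kappa^i$.

A member of $\mathcal K$ with more than one node is *nontrivial*. Every exceptional component is nontrivial, and by Theorem 2.3 a nontrivial component is not bipartite. Hence $\kappa=0$ when $G$ is bipartite.

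## 3 Nash equilibria and social welfare

**Theorem 3.1** *For every instance of the priority game there is a pure profile whose outcome is a maximum matching of $G$ and in which each player $i$ has regret at most $\Delta^i\kappa^i$. In particular, there is a SWE if $\kappa=0$, and under cardinality utilities the regrets sum to at most $\kappa$.*

Section 3.1 introduces plans, which describe what a player can secure against players of higher priority. Section 3.2 builds the profile from one plan per player. Section 3.3 shows that, outside the exceptional components, no deviation does better than a plan. Section 3.4 draws the consequences.

### 3.1 Markets and plans

A *market* for player $i$ is a pair $(\mathcal U,I)$ such that $\mathcal U\subseteq\mathcal K$ contains only components of level at most $i$, $I\subseteq A$, and $B[\mathcal U\cup I]$ has a matching that covers $I$.

Write $\mathcal U^0$ for the components of $\mathcal U$ of level exactly $i$, and $\mathcal U^+=\mathcal U\setminus\mathcal U^0$. All nodes in components of $\mathcal U^+$ belong to players of higher priority than $i$. For $\mathcal R\subseteq\mathcal U$, let $\Gamma(\mathcal R)$ be the set of neighbors of $\mathcal R$ in $I$. A link $aK$ with $K\in\mathcal U^0$ is *private* if some edge between $a$ and $K$ is internal to player $i$.

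A *plan* is a triple $(\mu,\Omega,\mathcal R)$, where $\mu$ is a matching of $B[\mathcal U\cup I]$, $\Omega\subseteq I\cap V^i$ and $\mathcal R\subseteq\mathcal U^+$, such that:

- **(P1)** $\mu$ matches every node of $\Omega$ through a private link;
- **(P2)** $\mathcal R$ contains every component of $\mathcal U^+$ missed by $\mu$;
- **(P3)** $\mu$ matches every node of $\Gamma(\mathcal R)\setminus\Omega$ to a component of $\mathcal R$.

The set $\Omega$ is what the player hides. The set $\mathcal R$ certifies that unserved components of higher priority cannot then displace hers. Let $X(\mu)$ be the set of components of $\mathcal U^0$ covered by $\mu$. A plan is *complete* if $\mu$ covers $I$.

Every market has a plan. Take $\Omega=\emptyset$ and a maximum matching $\mu$ of $B[\mathcal U^+\cup I]$, and let $\mathcal R$ consist of the components reachable by alternating paths from the missed components of $\mathcal U^+$. The next lemma shows that a player never needs to waste an overdemanded node.

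**Lemma 3.2** *For every plan $(\mu_0,\Omega_0,\mathcal R_0)$ there is a complete plan $(\mu,\Omega,\mathcal R)$ with $X(\mu)\supseteq X(\mu_0)$.*

**Proof.** Among the plans with $X(\mu)\supseteq X(\mu_0)$, choose one that minimizes $|\Omega|$ and, subject to that, maximizes $|\mu|$. We may assume that $\mathcal R$ is exactly the set of components reachable from the missed components of $\mathcal U^+$ by $\mu$-alternating paths that avoid $\Omega$. Indeed, this set is contained in the original $\mathcal R$, and it satisfies (P2) and (P3).

Suppose that $\mu$ misses $a_0\in I$. Since some matching covers $I$, there is an augmenting path
$$a_0,K_1,a_1,\dots,a_{m-1},K_m,$$
where $a_jK_j\in\mu$ for $1\le j<m$ and $K_m$ is missed. Let $r$ be the least index with $a_r\in\Omega$, or $r=m$ if there is none. By (P1), $r\ge1$.

None of $K_1,\dots,K_r$ lies in $\mathcal R$. To see this, note that $a_0\notin\Gamma(\mathcal R)$ by (P3), so $K_1\notin\mathcal R$. If $K_j\notin\mathcal R$ and $j<r$, then $a_j\notin\Omega$ is matched outside $\mathcal R$. Thus $a_j\notin\Gamma(\mathcal R)$ by (P3), and $K_{j+1}\notin\mathcal R$.

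Rematch $K_j$ to $a_{j-1}$ for $j=1,\dots,r$. This changes no matched link at $\mathcal R$. If $r=m$, we obtain a plan with the same $\Omega$ and a larger matching, a contradiction.

If $r<m$, then $a_r$ is now missed, and we delete it from $\Omega$. Should $a_r$ have a neighbor $K\in\mathcal R$, take the alternating path that reaches $K$ from a missed component of $\mathcal U^+$, extend it to $a_r$, and augment. This matches $a_r$ into $\mathcal R$, and all nodes previously matched into $\mathcal R$ remain so. In either case (P1)–(P3) hold and no component has become uncovered. This contradicts the minimality of $|\Omega|$. $\square$

### 3.2 Construction of the profile

Algorithm 3.2.1 treats the players from lowest to highest priority. Each player chooses her best complete plan and passes on the part of the market that it encloses.

---

**Algorithm 3.2.1** Choice of the plans

**Input:** an instance of the priority game

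**Output:** a complete plan and a set $Z_i\subseteq V^i$ for each player $i$

1. Set $(\mathcal U_N,I_N)\leftarrow(\mathcal K,A)$.
2. For $i=N,N-1,\dots,1$:
   - In the market $(\mathcal U_i,I_i)$, choose a complete plan $(\mu_i,\Omega_i,\mathcal R_i)$ and a set $Z_i$ consisting of one node of $V^i$ from each component of $\mathcal U_i^0\setminus X(\mu_i)$, so as to maximize $u^i(V^i\setminus Z_i)$.
   - Set $\mathcal U_{i-1}\leftarrow\mathcal R_i$ and $I_{i-1}\leftarrow\Gamma(\mathcal R_i)\setminus\Omega_i$.

---

The pair $(\mathcal K,A)$ is a market by Theorem 2.3, and each later pair is a market by (P3). Since no component has level $0$, we have $\mathcal U_0=I_0=\emptyset$. By downward induction on $i$,
$$\text{every neighbor of }\mathcal U_i\text{ in }A\text{ lies in }I_i\cup\Omega_{i+1}\cup\dots\cup\Omega_N. \tag{3.1}$$

The links of $\mu_i$ at $\mathcal U_i\setminus\mathcal U_{i-1}$ cover exactly $I_i\setminus I_{i-1}$. Taking these links for all $i$ gives a matching $\mu$ of $B$ that covers $A$. For every $i$, the nodes that $\mu$ matches into $\mathcal U_i$ are exactly those of $I_i$. By (P2), the components missed by $\mu$ are those of the sets $\mathcal U_i^0\setminus X(\mu_i)$.

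Lift $\mu$ to $G$, using internal edges at the nodes of each $\Omega_i$ and missing the nodes of each $Z_i$. Add a perfect matching of $G[C]$. The resulting matching $M$ misses $|\mathcal K|-|A|$ nodes, so it is maximum. Let $F_i\subseteq V^i$ be the set of $M$-partners of the nodes of $\Omega_i$.

The strategy $\sigma^i$ of player $i$ is to *hide $\Omega_i$, submit all her other nodes, and rank the nodes of $Z_i\cup F_i$ last.*

**Example 3.3** Consider the path $v_1,\dots,v_7$ from the impossibility result of [10]. Player 1 owns $v_2,v_3,v_7$ and player 2 owns the rest. Here $A=\{v_2,v_4,v_6\}$. Player 2 has a complete plan with $\mu=\{v_2v_1,v_4v_3,v_6v_5\}$, $\Omega=\{v_6\}$ and $\mathcal R=\{v_7\}$. She hides $v_6$ and ranks $v_5$ last. The IA executes $v_1v_2$ and $v_3v_4$, and she then executes $v_5v_6$.

The case $k=1$ of the next lemma concerns the profile $\sigma=(\sigma^1,\dots,\sigma^N)$. The other cases will be used in Section 3.4.

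**Lemma 3.4** *Let $1\le k\le N$. Suppose that each player $i\ge k$ plays $\sigma^i$, and that the others submit all their nodes in any ranking. Then the outcome is a maximum matching of $G$, and each player $i\ge k$ has utility at least $u^i(V^i\setminus Z_i)$.*

**Proof.** Let $\Omega=\Omega_k\cup\dots\cup\Omega_N$, so that the submitted graph is $G-\Omega$. Let $H$ be its subgraph induced by $I_{k-1}$ and the components of $\mathcal U_{k-1}$.

No edge of $M$ has exactly one end in $H$, and $M$ misses $|\mathcal U_{k-1}|-|I_{k-1}|$ nodes of $H$. Replace the part of $M$ in $H$ by a priority matching of $H$. By Property 2.2, the result $M'$ is a maximum matching of $G$ that still matches $I_i$ into $\mathcal U_i$ for all $i\ge k-1$.

Let $P$ be $M'$ without its edges at $\Omega$. We claim that $P$ is a priority matching of $G-\Omega$. It misses $|\mathcal K|-|A\setminus\Omega|$ nodes of that graph. By Property 2.2 it is maximum, and every maximum matching of $G-\Omega$ covers $A\setminus\Omega$.

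Consider a $P$-alternating path that starts at a missed node $x$ in a component of $\mathcal U_i$, where $i\ge k-1$. No node of $A$ lies at even distance from $x$ along the path, since switching up to that node would give a maximum matching that misses it. When the path leaves a component of $\mathcal U_i$, it enters $I_i$ by (3.1). It does so at odd distance, so its next edge belongs to $P$ and leads to a component of $\mathcal U_i$. Hence the path stays in $I_i$ and the components of $\mathcal U_i$. If its length is even and positive, it ends at a covered node $y$ of one of these components.

There are two kinds of missed nodes $x$.

- If $x\in Z_i\cup F_i$ with $i\ge k$, then $y$ belongs to a player $j\le i$, and $y\notin Z_i\cup F_i$ because $y$ is covered. Thus $y$ is ranked above $x$.
- If $x$ lies in $H$, take $i=k-1$. The path stays in $H$, where $P$ is a priority matching, so again $y$ is ranked above $x$.

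Property 2.1(iii) proves the claim. In the third stage, each player $i\ge k$ can therefore match $\Omega_i$ with $F_i$. This covers $V^i\setminus Z_i$, and it shows that the outcome has at least $|P|+|\Omega|=|M|$ edges. $\square$

### 3.3 Bounding the deviations

A deviating player may hide any nodes and use any ranking. The next lemma turns any such deviation into a plan. It relies on the fact that the other players hide only overdemanded nodes.

**Lemma 3.5** *Fix a player $i$. Suppose that each player $j>i$ hides exactly $\Omega_j$, and that each player $j<i$ hides only nodes of $A$. Let player $i$ use any strategy, and let $X$ be the set of non-exceptional components of $\mathcal U_i^0$ in which the outcome covers all nodes of $V^i$. Then the market $(\mathcal U_i,I_i)$ has a plan whose matching covers $X$.*

**Proof.** Write $(\mathcal U,I)=(\mathcal U_i,I_i)$. Let $P$ be the matching of the IA, and let $Q$ be the third-stage matching of player $i$.

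Let $X_1$ consist of the components of $X$ that meet an edge of $Q$, and choose one such edge for each. The component is not exceptional, so the edge leaves it and ends in $A\cap V^i$. By (3.1), this end lies in $I$. Let $\Omega$ be the set of these ends. The chosen edges define a matching $\nu_1$ between $\Omega$ and $X_1$ that consists of private links.

Let $X_2=X\setminus X_1$. All nodes of $V^i$ in components of $X_2$ are covered by $P$, and so were submitted. The other players hide only nodes of $A$. Hence every component of $X_2\cup\mathcal U^+$ was submitted in full.

Let $\nu_2$ be a maximum matching of $B[X_2\cup\mathcal U^+\cup(I\setminus\Omega)]$. Let $\mathcal R$ be the set of components reachable in this graph by $\nu_2$-alternating paths from the missed components. Since $\nu_2$ is maximum, it matches $\Gamma(\mathcal R)\setminus\Omega$ into $\mathcal R$.

It suffices to prove that $\mathcal R\cap X_2=\emptyset$. In that case $\mathcal R\subseteq\mathcal U^+$ and $\nu_2$ covers $X_2$, so $(\nu_1\cup\nu_2,\Omega,\mathcal R)$ is the required plan.

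Suppose that $K\in\mathcal R\cap X_2$, and choose $y\in K\cap V^i$. Let $T$ be the set of nodes of $A$ that $P$ matches into components of $\mathcal R$. These nodes were submitted, so they lie in $I$ by (3.1). They are not covered by $Q$, so they lie outside $\Omega$. Thus $T\subseteq\Gamma(\mathcal R)\setminus\Omega$.

Let $H$ be the subgraph of $G$ induced by $T$ and the components of $\mathcal R$. All its nodes were submitted, and no edge of $P$ has exactly one end in $H$. The restriction $P_H$ of $P$ to $H$ is therefore a priority matching of $H$, since any improvement of $P_H$ would improve $P$.

Switching $\nu_2$ along an alternating path from a missed component to $K$ shows that $T$ can be matched into $\mathcal R\setminus\{K\}$. Lift these links to a matching $P'$ of $H$ that misses $y$. It misses $|\mathcal R|-|T|$ nodes in total, so it is maximum by Property 2.2.

Both $P_H$ and $P'$ are maximum, and only $P_H$ covers $y$. Their symmetric difference thus contains an even alternating path to $y$ from a node $x$ missed by $P_H$. Since $x\notin T$, it lies in a component of $X_2\cup\mathcal U^+$. These components have level at most $i$, and $P$ covers all their nodes in $V^i$. So $x$ belongs to a player $j<i$ and is ranked above $y$. This contradicts Property 2.1(iii). $\square$

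**Proof of Theorem 3.1.** By Lemma 3.4, the outcome of $\sigma$ is a maximum matching and player $i$ has utility at least $u^i(V^i\setminus Z_i)$.

Let player $i$ deviate. Let $Y$ be the set of her covered nodes, and define $X$ as in Lemma 3.5. By Lemmas 3.5 and 3.2, there is a complete plan whose matching $\mu'$ covers $X$.

From each component of $\mathcal U_i^0\setminus X(\mu')$ choose one node of $V^i$, outside $Y$ whenever possible, and call the resulting set $Z'$. None of these components lies in $X$, so a node of $Y$ is chosen only from an exceptional component. Hence $|Y\cap Z'|\le\kappa^i$, and
$$u^i(Y)\le u^i(Y\setminus Z')+\Delta^i\kappa^i\le u^i(V^i\setminus Z')+\Delta^i\kappa^i\le u^i(V^i\setminus Z_i)+\Delta^i\kappa^i. \tag{3.2}$$
The last inequality holds by the choice made in Algorithm 3.2.1. $\square$

### 3.4 Price of stability and random pools

The *price of stability* is the ratio between the number of transplants in the best equilibrium and the maximum possible number.

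**Corollary 3.6** *If $\kappa=0$, and in particular if $G$ is bipartite, the price of stability of the priority game is $1$. Moreover, suppose that, starting from full participation, players $N,N-1,\dots,1$ switch in turn to their strategies in $\sigma$. Then each switch is a best response, and every outcome along the way is a maximum matching.*

**Proof.** The first statement follows from Theorem 3.1. When player $i$ switches, the other players satisfy the hypothesis of Lemma 3.5. By (3.2) she cannot obtain more than $u^i(V^i\setminus Z_i)$. Lemma 3.4 with $k=i$ shows that she obtains this value and that the outcome is maximum. $\square$

For general graphs the bound depends on $\kappa$, which is small in a broad class of random pools. Give each of $n$ nodes one of $k$ types, which may encode blood groups and sensitization classes. Join nodes of types $s$ and $t$ independently with probability $p_{st}$. These probabilities may depend on $n$ in any way.

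**Corollary 3.7** *Fix $k$ and $\varepsilon>0$. With probability tending to $1$ as $n\to\infty$, the random graph has the following property. For every $N$ and every partition of its nodes among $N$ players with cardinality utilities, some pure profile yields a maximum matching and has total regret at most $\varepsilon n$.*

**Proof.** By Theorem 3.1 it suffices to bound the number of nontrivial components, which does not depend on the partition. Put $\delta=\varepsilon/(3k^2)$, $m=\lceil\delta n\rceil$ and $c=16/\delta^2$. Call a pair of types *dense* if its probability is at least $c/n$.

Consider two disjoint sets of $m$ nodes, each of a single type, whose types form a dense pair. The number of edges between them has mean at least $16n$. By the Chernoff bound, it is at most $8n$ with probability at most $e^{-2n}$. There are at most $3^n$ such pairs of sets, so with probability tending to $1$ each is joined by more than $8n$ edges.

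Now suppose that $m$ distinct components each contained an edge of the same dense pair of types. The ends of these edges would form two such sets joined by only $m$ edges. Hence at most $k^2\delta n=\varepsilon n/3$ components contain an edge of a dense pair.

At most $\varepsilon n/3$ components have more than $3/\varepsilon$ nodes. Every remaining nontrivial component contains a cycle of length at most $3/\varepsilon$ whose edges all have probability below $c/n$. The expected number of such cycles is at most $\sum_{\ell\le3/\varepsilon}c^\ell=O(1)$. Markov's inequality completes the proof. $\square$

Full participation does not have this property. With edge probability $1/n$, linearly many connected components are paths on three nodes. If their nodes belong to players $2,2,1$ in this order, player 2 gains one transplant from each path by hiding its middle node.

## 4 Limits of the result

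In this section all utilities are cardinality utilities. The *loss* of a player is the number of her nodes missed by the outcome. We use two observations. First, a node covered by an external edge must have been submitted. Second, player 1 can always submit all her nodes, so Property 2.1(ii) gives the following.

**Property 4.1** *In an equilibrium with submitted set $S$, no matching of $G[S\cup V^1]$ covers more nodes of $V^1$ than the outcome does.*

### 4.1 Exceptional components

**Theorem 4.2** *For every $r\ge1$ there is a four-player instance with $\kappa=2r$ in which every pure profile that yields a maximum matching has total regret at least $r$.*

**Proof.** We first treat $r=1$. For $s\in\{1,2\}$, the nodes are as follows.

| Player | Nodes |
|---|---|
| 1 | $h_s,\ c_s,\ y$ |
| 2 | $v_s,\ w_s,\ z$ |
| 3 | $m_s,\ t_s,\ g_s,\ d_s$ |
| 4 | $n_s,\ n_0$ |

The edges are $n_0z$ and, for each $s$, the triangle $h_sv_sw_s$, the cycle $m_sg_sc_sd_s$, and
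$$n_0h_s,\quad v_sg_s,\quad yd_s,\quad c_sn_s,\quad n_st_s.$$

Deleting the seven nodes $n_0,n_s,g_s,d_s$ leaves ten odd components. The matching $\{n_0z,\,g_sc_s,\,d_sm_s,\,n_st_s,\,v_sw_s\}$ misses only $h_1,h_2,y$. By Property 2.2, every maximum matching covers those seven nodes and misses exactly three nodes. The nontrivial members of $\mathcal K$ are the two triangles, and $\kappa=2$.

Suppose that there is a SWE, and let $\lambda_i$ be the loss of player $i$. Then $\lambda_1+\lambda_2+\lambda_3=3$, and player 4 submits all her nodes. Property 4.1 has three consequences.

(a) Each $c_s$ is covered, because it is the only neighbor of $n_s$ in $V^1$.

(b) If $y$ is missed, then $d_1$ and $d_2$ are hidden. Otherwise the edges $yd_s$ and $c_sn_s$ would let player 1 cover one more node.

(c) If some $h_s$ is missed, then $n_0$ is matched to $h_{3-s}$, and $v_1,w_1,v_2,w_2$ are all hidden. Otherwise $h_s$ could be matched to $n_0$, or within its triangle, or to $n_0$ after moving $h_{3-s}$ into its own triangle.

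Player 2 can hide and match both edges $v_sw_s$, so $\lambda_2\le1$. Player 3 can hide and match both edges $m_sg_s$ and submit her other nodes. These then lie in the connected component
$$t_1,n_1,c_1,d_1,y,d_2,c_2,n_2,t_2$$
of the submitted graph, which is a path, or in two paths on four nodes if $y$ is hidden. At most one of them is missed, so $\lambda_3\le1$.

**Case 1: $y$ is missed.** By (b), each $d_s$ is hidden, and hence matched to $m_s$. Each $g_s$ is then covered by an external edge and was submitted.

Let player 2 submit all her nodes. Consider the edges $zn_0$, $c_sn_s$, $v_sg_s$ and $h_sw_s$, with $v_sw_s$ replacing the last two if $h_s$ is hidden. They cover all submitted nodes of players 1 and 2 except $y$, which has no submitted neighbor. By Property 2.1(ii), the deviation gives player 2 loss $0$.

Thus $\lambda_2=0$ in the equilibrium, and $z$ is matched to $n_0$. By (a) and (c), $\lambda_1=1$. This gives $\lambda_3=2$, a contradiction.

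**Case 2: $y$ is covered.** By (a) and (c), $\lambda_1\le1$. Hence $\lambda_1=\lambda_2=\lambda_3=1$ and some $h_s$ is missed. By (c), $v_1$ and $v_2$ are hidden.

Let player 3 hide and match both edges $m_sd_s$ and submit her other nodes. Each path $t_s,n_s,c_s,g_s$ is then a connected component of the submitted graph, and it is matched perfectly. Her loss drops to $0$, a contradiction.

For general $r$, take $r$ disjoint copies. The IA and the third stage act on each copy separately, and a player can combine deviations in different copies. Each copy therefore contributes at least $1$ to the total regret. $\square$

### 4.2 Computation of a SWE

Let $h=\max_i|A\cap V^i|$.

**Theorem 4.3** *Under cardinality utilities, the profile of Theorem 3.1 can be computed in time $2^h|V|^{O(1)}$. Finding a SWE is NP-hard, even for three players and bipartite graphs.*

**Proof.** Fix a market and a set $\Omega$. A matching $\mu$ satisfying (P1) belongs to a plan with this $\Omega$ exactly when it covers as many components of $\mathcal U^+$ as can be matched into $I\setminus\Omega$. Indeed, (P2) and (P3) certify this maximality. Conversely, if it holds, we can take for $\mathcal R$ the components reachable from the missed components of $\mathcal U^+$ by alternating paths that avoid $\Omega$.

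One weighted matching computation therefore finds a complete plan with the given $\Omega$, if there is one. All such plans have the same value of $|X(\mu)|$. Enumerating $\Omega$ in each iteration of Algorithm 3.2.1 gives the time bound.

For hardness, let $G_0=(V_0,E_0)$ be a graph with independence number $\alpha$. Player 1 owns a node $y_v$ for each $v\in V_0$ and a node $c_e$ for each $e\in E_0$. Player 2 owns a node $n_e$ for each $e$. Player 3 owns nodes $m_e$, $t_e$ and $g_{e,v}$ for each $e$ and each $v\in e$. Join $g_{e,v}$ to $m_e$, $c_e$ and $y_v$, and join $n_e$ to $c_e$ and $t_e$.

This graph is bipartite. Its maximum matchings cover all nodes $g_{e,v}$ and $n_e$, and they miss exactly $|V_0|$ nodes.

Consider any SWE. By Property 4.1, every $c_e$ is covered. Let $J=\{v: y_v\text{ is missed}\}$, so that player 3 has loss $|V_0|-|J|$. If $v\in J$ and $v\in e$, then $g_{e,v}$ is hidden, since otherwise the edges $y_vg_{e,v}$ and $c_en_e$ would contradict Property 4.1. So $g_{e,v}$ is matched to $m_e$. This can hold for only one end of $e$, and therefore $J$ is independent.

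Now let $J^*$ be a maximum independent set. For each $e$, let player 3 hide and match one edge $m_eg_{e,v}$, choosing $v\in J^*$ if $e$ meets $J^*$. Let her submit all her other nodes.

The submitted nodes $g_{e,v}$ and $n_e$ form one side of the submitted graph, and they can be matched to the nodes $c_e$ and $t_e$. The IA thus covers all of them, and it misses exactly as many nodes as there are submitted nodes $y_v$. Those with $v\in J^*$ are isolated. Player 3 therefore has loss at most $|V_0|-\alpha$.

The equilibrium condition gives $|J|\ge\alpha$. Hence every SWE reveals a maximum independent set of $G_0$. $\square$

## 5 The two-stage game with three players

In $N$-KEG [5, 6], each player first executes an internal matching. The IA then executes a maximum matching of the external edges among the remaining nodes, and there is no third stage. The next proposition shows that Corollary 3.6 fails for that game, however the IA breaks ties. It is a counterexample to [5, Theorem 1.2].

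**Proposition 5.1** *There is a bipartite instance of $3$-KEG with cardinality utilities in which no pure Nash equilibrium yields a maximum matching. This holds for every deterministic or randomized rule by which the IA selects its maximum matching.*

**Proof.** Let $\{i,j\}=\{1,2\}$ and $s\in\{1,2\}$. Player $i$ owns the nodes $a^i,b^i,q^i_s,g^i_s,r^i_s$. Player 3 owns the four nodes $n^i_s$, and player 1 owns one further node $f$. The internal edges are $a^iq^i_s$ and $b^ig^i_s$. The external edges are
$$g^i_sr^j_s,\quad n^i_sq^i_s,\quad n^i_sr^i_s,\quad n^i_sf.$$
The graph has 21 nodes and is bipartite, with the ten nodes $a^i,g^i_s,n^i_s$ on one side.

Suppose that player $j$ chooses $\{a^jq^j_{3-s},\,b^jg^j_t\}$ for some $s,t\in\{1,2\}$. Let player $i$ respond with $\{a^iq^i_t,\,b^ig^i_s\}$. Thirteen nodes remain, and twelve of them are covered by
$$g^i_{3-s}r^j_{3-s},\quad g^j_{3-t}r^i_{3-t},\quad n^i_tr^i_t,\quad n^i_{3-t}q^i_{3-t},\quad n^j_{3-s}f,\quad n^j_sq^j_s.$$
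So the IA misses exactly one node. That node is $q^j_s$ or $r^j_s$, because $n^j_s$ is the only remaining neighbor of both. The response therefore covers all nodes of player $i$, under every rule. It also shows that a maximum matching of the whole graph has ten edges.

Now take any pure profile that yields a maximum matching. With positive probability, the single missed node belongs to some fixed player $i\in\{1,2\}$. In that event $a^j$ and $b^j$ are covered. They have only internal edges, so the strategy of player $j$ has the form above. Player $i$ gains by switching to the response. $\square$

## 6 Conclusions

Under complete information, strategic withholding need not cost transplants in a bipartite pairwise exchange, whatever the number of hospitals. It is enough to run the priority mechanism hospital by hospital on all submitted edges, to let each hospital rank its own pairs, and to let it match its leftovers afterwards. On general graphs the same construction yields a maximum matching with total regret at most $\kappa$. This is $o(n)$ with high probability in random pools with a fixed number of types.

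These are existence results. Inefficient equilibria also exist, for example when every player hides all her nodes.

We have not settled whether some other mechanism that always returns a maximum matching has an exact SWE on every graph. Theorem 4.2 excludes only the priority mechanism studied here. It also remains open whether that mechanism always has a SWE with three players.
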